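# GAUSSIAN OR PREDICTABLE: THE COST OF SAMPLING IN SIGREG WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LeDreamer regularizes the logits of $K$ categorical distributions, each with $C$ codes, toward a standard Gaussian. Its sequence model must predict the next log-probabilities, but it sees only sampled codes. We ask how far these two requirements are compatible. For exactly Gaussian logits and a context of $T$ steps, the least fraction of the target variance that can be left unexplained in an action-free world is $e^{-KT/C}+o(1)$ under per-distribution regularization and $e^{-T/C}+o(1)$ under flattened regularization, as $C\to\infty$. We then price the departure from Gaussianity. For fixed $K$ and $T$, explaining any fixed fraction of the variance requires a SIGReg value of at least a constant times $C^{-KT}$. In worlds with a deterministic component, a value of the same order buys almost perfect prediction. In those worlds, the infimum of the dynamics loss plus $\lambda$ times SIGReg is therefore $\Theta(\lambda C^{-K})$ for both regularizers. Its near-minimizers are neither collapsed nor Gaussian: their normalized mutual information tends to one, whereas that of the Gaussian target tends to zero.

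## 1 INTRODUCTION

Decoder-free world models often combine a prediction loss with a term that prevents collapse. The Sketched Isotropic Gaussian Regularizer (SIGReg) supplies that term by comparing random projections of the representation with $\mathcal N(0,1)$ (Balestriero & LeCun, 2025; Maes et al., 2026). With continuous latents and deterministic dynamics, the two terms can vanish together, since an invertible Gaussian encoding of the state determines its own successor.

LeDreamer (Anonymous, 2026) applies SIGReg to categorical logits. Its authors show that total collapse costs $O(1/K)$ when the logits are tested as one flattened vector, and at least a constant independent of $K$ when each distribution is tested separately. That analysis prices the solution one wants to avoid. It leaves open what the intended solution costs, and what the objective prefers overall.

The intended solution has a cost because of sampling. A code drawn from standard Gaussian logits carries less than half a nat about them, however large $C$ is. From $KT$ such codes, the predictor must recover $K(C-1)$ real numbers. The dynamics loss therefore has a *floor* even when the environment is deterministic.

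We determine this floor. The lower bound is a short rate–distortion argument. Attaining it is harder, because each logit vector must be exactly Gaussian, must act as a capacity-achieving input to the sampler, and must itself be optimally predictable. We meet all three requirements with a code that stores part of its message in a choice of rotations.

We also determine the *price* of going below the floor, for arbitrary logit laws and without moment assumptions. This identifies the optimum of the regularized objective up to a constant factor. Every near-minimizer fills the $K\log C$ nats of the bottleneck to leading order. This holds even for the per-distribution regularizer, which never compares two blocks.

## 2 PREDICTION THROUGH A SAMPLED BOTTLENECK

**Problem setting.** A *world* is a stationary process of observations $o_t$ and actions $a_t$, with actions in a finite set $\mathcal A$. It is *action-free* if $|\mathcal A|=1$. It is *clocked* if some measurable feature $w$ of the observation satisfies $w(o_{t+1})=\tau(w(o_t))$, where $\tau$ is an aperiodic invertible measure-preserving map of a standard probability space. A dial that turns through an irrational fraction of a circle at each step suffices, whatever else the image contains. Our lower bounds hold in every world, and our constructions work in every clocked world.

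**Architecture.** An encoder maps $o_t$ to logits $\ell_t=(\ell_t^{(1)},\dots,\ell_t^{(K)})\in\mathbb R^{KC}$, with blockwise softmax $\mathcal Z_t$. Given the trajectory, all codes $z_t^{(k)}\sim\mathcal Z_t^{(k)}$ are drawn independently, as they are on a replayed segment. A predictor maps $(z_{1:t},a_{1:t})$ to $K$ categorical distributions $\hat{\mathcal Z}_{t+1}$. A *model* is any measurable encoder and predictor.

**Training objective.** We normalize LeDreamer's dynamics loss as

$$D_T=\frac{1}{K(C-1)}\,\mathbb E\big\|\log\mathcal Z_{T+1}-\log\hat{\mathcal Z}_{T+1}\big\|^2 .$$

For Gaussian logits, the best predictor that ignores its input has $D_T=1+o(1)$. For a random vector $X\in\mathbb R^n$ with characteristic function $\varphi_X$, put

$$S(X)=\int\mathbb E_{v\sim\mathrm{Unif}(\mathbb S^{n-1})}\big|\varphi_X(tv)-e^{-t^2/2}\big|^2\,d\rho(t).$$

The two population regularizers are $S^{\rm flat}=S(\ell_1)$ and $S^{\rm pd}=\frac1K\sum_kS(\ell_1^{(k)})$. Writing $S$ for either, the objective is

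$$\mathcal J=\frac1T\sum_{t=1}^TD_t+\lambda S .$$

As in the landscape analysis of Anonymous (2026), reward and continuation losses are omitted.

An encoder is *on target* if $\ell_1\sim\mathcal N(0,I_{KC})$ in the flattened case, or if every block is $\mathcal N(0,I_C)$ in the per-distribution case. This implies $S=0$, and is equivalent to it when $\rho$ has full support.

## 3 THEORETICAL ANALYSIS

**Theorem (the floor; informal).** *In a clocked, action-free world, the infimum of $D_T$ over on-target models is*

$$e^{-KT/C}+o(1)\quad\text{(per-distribution)},\qquad e^{-T/C}+o(1)\quad\text{(flattened)},$$

*uniformly in $K$ and $T$ as $C\to\infty$. See Theorem 4, whose lower bounds also cover actions and finite $C$.*

The two targets differ by a factor $K$ in the exponent, for a reason unrelated to collapse. The flattened target makes the blocks independent, so each new block brings $C-1$ new unknowns along with its code. The per-distribution target lets all blocks describe the same unknowns. Adding distributions thus lowers one floor exponentially and leaves the other unchanged.

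**Theorem (the price; informal).** *Fix $K$, $T$ and $\delta\in(0,1)$. In a clocked world, the least value of either regularizer compatible with $D_T\le1-\delta$ is $\Theta(C^{-KT})$, and that order also suffices for $D_T\to0$. Consequently $\inf\mathcal J=\Theta(\lambda C^{-K})$, and every model within a constant factor of this value has*

$$I(o_t;z_t)=(1-o(1))\,K\log C .$$

*See Theorem 7 and Corollary 8.*

The context takes $O(C^{KT})$ values, so predictable logits must cluster around that many directions. Two independent logit vectors then share a cluster with probability at least of order $C^{-KT}$, and SIGReg detects this. Conversely, one large logit per block makes sampling nearly noiseless, and it can be hidden from SIGReg to any polynomial order. The exponent for $\mathcal J$ is $K$ because $\mathcal J$ includes a context of length one.

## 4 EVALUATING THE BOUNDS

LeDreamer uses $(K,C,T)=(16,96,24)$ and at most 18 actions. At these values, Theorem 4(a) gives $D_t\ge0.71$ at every context length for every encoder on the flattened target. For the per-distribution target, the asymptotic action-free floor at full context is $e^{-4}\approx0.018$.

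The preference for informative codes is also visible at this size. The table uses the standard Gaussian weight $\rho$. Its first row gives the values reported by Anonymous (2026, Remark 8). Its second row is proved in Proposition 9 for clocked worlds.

| Encoder | Dynamics loss | $S^{\rm flat}$ | $S^{\rm pd}$ |
|---|---|---|---|
| Collapsed law found in training | $0$ | $\approx0.0055$ | $\approx0.063$ |
| Repeated simplex code | $<2\cdot10^{-14}$ | $<0.0026$ | $<0.0052$ |

Against these reported values, the simplex code wins for every $\lambda\ge10^{-10}$, including under the flattened regularizer.

## 5 RELATED WORK

**Gaussian regularization and prediction.** Levy et al. (2026) relate squared prediction error to mutual information for continuous latents with a fixed marginal. Das & Chaudhari (2026) show that SIGReg is weak against low-rank embeddings and that view alignment conflicts with its target. Closest to our price bound is Xu (2026), who certifies in specific finite-scene models that scene-only encoders pay too much SIGReg to be optimal. In our setting the finite alphabet comes from the architecture, and the bounds cover all worlds and match in order. Our counting step follows Welch (1974) and Delsarte et al. (1977). The hiding construction exploits the weak sensitivity of high-dimensional kernel tests to higher moments (Yan & Zhang, 2023).

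**Joint source–channel coding.** The exponential form of the floor is that of Shannon's limit for transmitting a Gaussian source with limited energy (see Kostina et al., 2017). We borrow hybrid digital–analog superposition (Mittal & Phamdo, 2002), soft covering (Wyner, 1975; Cuff, 2013), and signaling through a choice of frame (Hochwald & Marzetta, 2000). Our problem adds a constraint: the vectors to be reconstructed are themselves the channel inputs, and their marginals are prescribed.

## 6 CONCLUSION

Sampling makes Gaussianity and predictability incompatible. We found the asymptotically exact loss incurred on target, and the exact order of the SIGReg value that removes it. That value is very small, so a small measured SIGReg value does not imply that the floor applies.

The results concern population objectives over unrestricted models. They do not say what gradient descent finds. The floor is sharp for each context length separately, and the price theorem keeps $K$ and $T$ fixed.

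Maximal information also does not ensure useful information. Our near-optimal models read only the clock and ignore actions. This is consistent with the weak action sensitivity that Anonymous (2026) reports without a stop-gradient, and with the slow-feature failures of Sobal et al. (2022).

## A WHY GAUSSIAN LOGITS ARE HARD TO PREDICT: THE FLOOR AND THE PRICE

### A.1 Setting and assumptions

Logarithms are natural, and limits are taken as $C\to\infty$. We write $C^{-\omega(1)}$ for a quantity smaller than every inverse power of $C$. Let $\Pi$ be the orthogonal projection that subtracts the mean of each block. Since $\Pi\log\mathcal Z_t=\Pi\ell_t$, the vector $\hat\eta=\Pi\log\hat{\mathcal Z}_{T+1}$ satisfies

$$\mathbb E\|\Pi\ell_{T+1}-\hat\eta\|^2\le K(C-1)D_T. \tag{1}$$

**Assumption 1 (Weight).** The finite measure $\rho$ has moments of all orders and gives positive mass to two disjoint compact sets $\Delta_1,\Delta_2\subset(0,\infty)$.

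This covers the Gaussian weight and LeDreamer's 17-knot quadrature. It is used only in A.4 and A.5.

### A.2 What a sampled code reveals

**Intuition.** A sampled Gaussian logit is tilted from $\mathcal N(0,1)$ to about $\mathcal N(1,1)$, which is worth half a nat. The other two lemmas let us turn any predictable sequence of logits into a model.

**Lemma 1 (Half a nat).** *If $X\sim\mathcal N(0,I_C)$ and $z\sim\mathrm{softmax}(X)$, then $I(X;z)\le(C-1)/(2C)$.*

*Proof.* Let $\pi_\sigma=\mathrm{softmax}(\sigma X)$, $\Lambda(\sigma)=\log\sum_ce^{\sigma X_c}$ and $\kappa(\sigma)=1-\mathbb E\|\pi_\sigma\|^2$. By convexity of $\Lambda$, the quantity $\log\|\pi_\sigma\|^2=\Lambda(2\sigma)-2\Lambda(\sigma)$ is nondecreasing for $\sigma\ge0$. So $\kappa$ is nonincreasing. Gaussian integration by parts gives $\mathbb E\Lambda'(\sigma)=\sigma\kappa(\sigma)$. Since $z$ is uniform,

$$I(X;z)=\mathbb E[\Lambda'(1)-\Lambda(1)+\Lambda(0)]=\kappa(1)-\int_0^1\sigma\kappa(\sigma)\,d\sigma\le\frac{\kappa(1)}2\le\frac{C-1}{2C}.\qquad\square$$

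**Lemma 2 (From logits to log-probabilities).** *Let $X\sim\mathcal N(0,I_C)$, and suppose that an estimate based on $U$ has $\mathbb E\|X-\hat X\|^2\le dC$, with $d$ bounded. Then some categorical distribution $\hat{\mathcal Z}(U)$ satisfies $\mathbb E\|\log\mathrm{softmax}(X)-\log\hat{\mathcal Z}\|^2\le(d+o(1))C$.*

*Proof.* Let $\pi=\mathrm{softmax}(X)$, and let $\bar X$ be the mean coordinate. Jensen's inequality gives

$$\pi_c\le e^{X_c-\bar X}/C. \tag{2}$$

By the Gaussian Poincaré inequality, $\mathrm{Var}\,\Lambda(1)\le\mathbb E\|\pi\|^2=O(1/C)$. As $\log\pi=X-\Lambda(1)\mathbf 1$, the estimate $y=\mathbb E[\log\pi\mid U]$ has squared error at most $(d+o(1))C$.

By Jensen again, $\sum_ce^{y_c}\le1$. Raise $y_1$ until this sum is one. The new value is at most zero, so the error increases by at most $\mathbb Ey_1^2=O(\log^2C)$. $\square$

**Lemma 3 (Using the clock).** *Let $X_1,\dots,X_H$ be random logit vectors with a common law $P$, and let $H>T$ and $\varepsilon>0$. Every clocked world has an encoder with law exactly $P$ for which $\ell_{1:T+1}$ is within total variation $\varepsilon+T/H$ of $X_{h+1:h+T+1}$. Here $h$ is independent of the sequence and uniform on $\{0,\dots,H-T-1\}$.*

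*Proof.* Rokhlin's lemma gives disjoint sets $B,\tau B,\dots,\tau^{H-1}B$ of total measure at least $1-\varepsilon$. Aperiodicity makes the space atomless, so the sequence can be realized as a function on $B$ with its normalized measure. Encode $\tau^{i-1}b$ by $X_i(b)$, and give the logits law $P$ on the remainder. Conditionally on starting in one of the first $H-T$ levels, $\ell_{1:T+1}$ has the stated law. $\square$

### A.3 First main result: the floor

**Intuition.** Each block will be a Gaussian codeword plus a rotated copy of one shared Gaussian vector. Gaussian marginals require many messages, while decoding requires few. The two requirements meet at the Shannon limit because the rotations also depend on the message, so that the shared vector helps to identify it.

**Theorem 4 (Floor).** *Let $D_*^{\rm pd}$ and $D_*^{\rm flat}$ be the infima of $D_T$ over on-target models.*

*(a) In every world, for all $K,T\ge1$ and $C\ge2$, with $b=2T\log|\mathcal A|/(C-1)$,*

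$$D_*^{\rm pd}\ge e^{-KT/C-b},\qquad D_*^{\rm flat}\ge e^{-T/C-b/K}.$$

*(b) There is a sequence $\varepsilon_C\to0$ such that, in every clocked world and for all $K,T$,*

$$D_*^{\rm pd}\le e^{-KT/C}+\varepsilon_C,\qquad D_*^{\rm flat}\le e^{-T/C}+\varepsilon_C.$$

*Proof of (a).* Data processing, conditional independence of the codes and Lemma 1 give

$$I(\ell_{T+1};z_{1:T},a_{1:T})\le T\log|\mathcal A|+\sum_{t,k}I(\ell_t^{(k)};z_t^{(k)})\le\frac{C-1}2\Big(b+\frac{KT}C\Big).$$

By the Gaussian rate–distortion theorem, an estimate of an $m$-dimensional standard Gaussian from data carrying $I$ nats has squared error at least $me^{-2I/m}$. Apply this to each centered block, with $m=C-1$, or to $\Pi\ell_{T+1}$, with $m=K(C-1)$. Then use (1). $\square$

*Proof of (b).* We first treat the per-distribution case. For uniformity, it suffices to consider sequences with $KT/C\to\beta\in[0,\infty]$. If $\beta=0$, apply Lemma 2 with $\hat X=0$. If $\beta=\infty$, use only the $\lfloor\beta'C\rfloor$ most recent codes, for arbitrarily large $\beta'$. We may therefore assume that $N$ codes are used, with $N/C\to\beta\in(0,\infty)$ and $T\le N$.

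**The code.** Choose $p\in(0,1)$ with $1/p+\beta<e^\beta$. This inequality allows us to choose $R$ with

$$\tfrac12\log(1/p)<R<\tfrac12\big(\beta-\log(1+\beta p)\big). \tag{3}$$

Set $M=\lceil e^{RC}\rceil$ and $H=C^2$. For each $i\in[H]\times[K]$ and $m\in[M]$, independently draw $g_{i,m}\sim\mathcal N(0,I_C)$ and a Haar orthogonal matrix $O_{i,m}$. These form the codebook. Independently draw a uniform message $\mathsf m$ and $W\sim\mathcal N(0,I_C)$, and define the blocks

$$X_i=\sqrt{1-p}\;g_{i,\mathsf m}+\sqrt p\;O_{i,\mathsf m}W .$$

The predictor receives codes $z_t^{(k)}$ sampled from $X_{(h+t,k)}$, with $h$ unknown. For each candidate $(m,h')$ it computes the following sums over its $N$ codes:

$$A=\sum_{t,k}\big\langle g_{(h'+t,k),m},\,e_{z_t^{(k)}}\big\rangle,\qquad B=\sum_{t,k}O_{(h'+t,k),m}^{\top}e_{z_t^{(k)}} .$$

Until the last step, probabilities include the random codebook.

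**The true candidate.** Condition on $\mathsf m$, $h$ and $W=w$, where $\|w\|^2/C\to1$, and suppress $\mathsf m$. The triples $(g_i,O_i,z_i)$ are i.i.d. Put $\xi_i=(g_i)_{z_i}$ and $\zeta_i=(O_iw)_{z_i}$. The coordinates of $g_i$ and $O_iw$, and their means, are uniformly sub-Gaussian. So (2) shows that $\xi_i$ and $\zeta_i$ have bounded second moments.

Represent $O_iw$ as $rg'$, where $g'$ is standard Gaussian and $r=\|w\|/\|g'\|\to1$ in probability. Then

$$\mathbb E[\xi_i\mid g_i,O_i]=\frac{C^{-1}\sum_c(g_i)_c\,e^{\sqrt{1-p}(g_i)_c+\sqrt p\,rg'_c}}{C^{-1}\sum_ce^{\sqrt{1-p}(g_i)_c+\sqrt p\,rg'_c}}\longrightarrow\sqrt{1-p}$$

in probability, by the law of large numbers applied uniformly over $r\in[0,2]$. Likewise $\mathbb E[\zeta_i\mid g_i,O_i]\to\sqrt p$. The second-moment bounds give convergence of the means, and Chebyshev's inequality gives

$$A/N\to\sqrt{1-p},\qquad\langle B,w\rangle/C\to\beta\sqrt p \tag{4}$$

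in probability.

Let $u_i$ be the component of $O_i^\top e_{z_i}$ orthogonal to $w$. Multiplying $O_i$ on the right by an orthogonal map that fixes $w$ leaves $X_i$ unchanged. Hence the $u_i$ are independent and rotation invariant in $w^\perp$. Their squared norms are $1-\zeta_i^2/\|w\|^2$, and $\sum_{i\ne i'}\langle u_i,u_{i'}\rangle$ has second moment at most $2N^2/(C-1)$. Thus $\|\sum_iu_i\|^2/C\to\beta$, and (4) gives

$$\|B\|^2/C\to\beta+\beta^2p. \tag{5}$$

For $\hat W=\sqrt p\,B/(1+\beta p)$, expanding the square with (4) and (5) gives $\|W-\hat W\|^2/C\to1/(1+\beta p)$ in probability.

**False candidates.** By (3), we can fix $y\in(0,\sqrt{1-p})$ and $x\in(1,1+\beta p)$ with

$$\beta y^2+x-1-\log x>2R. \tag{6}$$

Accept a candidate if $A\ge yN$ and $\|B\|^2\ge xN$. The true candidate is accepted with probability tending to one.

Suppose $m\ne\mathsf m$. Then $A\sim\mathcal N(0,N)$, and $B$ is an independent sum of $N$ independent uniform unit vectors. Hence $\mathbb Ee^{\langle u,B\rangle}\le e^{N\|u\|^2/(2C)}$. Averaging over Gaussian $u$ gives $\mathbb Ee^{sC\|B\|^2/(2N)}\le(1-s)^{-C/2}$ for $0<s<1$. With $s=1-1/x$, Chernoff's inequality bounds the acceptance probability by

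$$\exp\big(-Ny^2/2-C(x-1-\log x)/2\big).$$

By (6), the union bound over at most $HM$ candidates tends to zero.

Suppose $m=\mathsf m$ and $h'\ne h$. Split the times by the parity of $\lfloor t/|h'-h|\rfloor$. Within one class, the levels $h'+t$ are disjoint from the levels $h+t$ that generated its codes. Each of the two partial sums of $A$ is therefore a centered Gaussian of variance at most $N$. So $\mathbb P(A\ge yN)\le2e^{-Ny^2/8}$, and the union bound over $h'$ also tends to zero.

The predictor thus recovers $(\mathsf m,h)$ with probability tending to one. Substituting $\hat W$ for $W$ estimates any given block at level $h+T+1$ with

$$\|X_i-\hat X_i\|^2/C\to(1/p+\beta)^{-1}\quad\text{in probability}. \tag{7}$$

**Exact Gaussian marginals.** Given the codebook, $X_i$ has law $M^{-1}\sum_m\mathcal N(\sqrt{1-p}\,g_{i,m},pI_C)$. We use the soft-covering bound (Cuff, 2013, Section VII). For $M$ i.i.d. codewords, it says that the expected total variation between the output mixture and its mean is at most

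$$\mathbb P(\imath>\theta)+\tfrac12\sqrt{e^\theta/M}\qquad\text{for every }\theta,$$

where $\imath$ is the information density between input and output. Here the mean law is $\mathcal N(0,I_C)$, and $\imath$ is a sum of $C$ i.i.d. subexponential variables with mean $\frac12\log(1/p)$. By (3), the expected distance is $e^{-\Omega(C)}$.

Given the codebook, replace each $X_i$ by an exactly Gaussian block through a maximal coupling. The $N+1$ blocks involved in one prediction are unchanged with probability $1-o(1)$, so (7) persists. Project $\hat X_i$ onto the ball of radius $2\sqrt C$. The left side of (7) is now bounded in $L^2$, so its mean has the same limit.

Fix a codebook whose error, averaged over $h$ and $k$, is no worse than this mean. Apply Lemma 3 with $\varepsilon=1/C$, which changes the mean error by $o(1)$, and then apply Lemma 2. Letting $1/p+\beta\uparrow e^\beta$ proves the per-distribution bound.

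For the flattened bound, take $K$ independent copies of the sequence just built for $K=1$, and then apply Lemma 3. Every level has law $\mathcal N(0,I_{KC})$, and each block is predicted from its own $T$ codes. $\square$

### A.4 What the sketched test can and cannot detect

**Intuition.** A spherical harmonic of high even degree is almost nonnegative, and is substantial only on pairs of aligned directions. SIGReg controls it, and therefore detects clustering. A single large coordinate can nevertheless be canceled in every low-order moment.

Call a vector $x\in\mathbb R^n$ *regular* if $\frac12\sqrt n\le\|x\|\le2\sqrt n$.

**Lemma 5 (Collisions).** *Let $X\in\mathbb R^n$ be a sequence of random vectors with $n\to\infty$ and $S(X)\to0$.*

*(i) $\|X\|^2/n\to1$ in probability.*

*(ii) Let $X'$ be an independent copy of $X$, and let $\theta,\theta'$ be their directions. For each fixed even $j\ge2$,*

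$$\mathbb E\big[\langle\theta,\theta'\rangle^j\,\mathbf 1\{X,X'\text{ regular}\}\big]=O\big(S(X)+n^{-j/2}\big).$$

*Proof.* Choose $t_i\in\Delta_i$ at which the integrand defining $S(X)$ is at most $S(X)/\rho(\Delta_i)$. Let $\Omega_n(s)=\mathbb E\cos(sv_1)$ for $v$ uniform on $\mathbb S^{n-1}$. Since $\sqrt n\,v_1\to\mathcal N(0,1)$ in total variation, $\Omega_n(s\sqrt n)\to e^{-s^2/2}$ uniformly in $s$.

(i) Put $V=\|X\|^2/n$. Averaging over $v$ gives $\mathbb Ee^{-t_i^2V/2}-e^{-t_i^2/2}\to0$. Pass to a subsequence on which both $t_i$ converge and $V$ converges in law on $[0,\infty]$. Order the limits so that $t_1<t_2$. In the limit, $Y=e^{-t_1^2V/2}$ satisfies $\mathbb EY^q=(\mathbb EY)^q$ with $q=t_2^2/t_1^2>1$. Strict convexity makes $Y$ constant, and hence $V=1$.

(ii) Let $d_j\sim n^j/j!$ be the dimension of the spherical harmonics of degree $j$. Let $G_j$ be their zonal polynomial, normalized by $G_j(1)=1$. By Gegenbauer's plane-wave expansion (Watson, 1944, §11.5), the degree-$j$ component of $v\mapsto\varphi_X(t_1v)$ has squared norm

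$$\mathbb E\big[a(t_1\|X\|)\,a(t_1\|X'\|)\,G_j(\langle\theta,\theta'\rangle)\big], \tag{8}$$

where

$$a(s)=\sqrt{d_j}\,\Gamma(\tfrac n2)\Big(\frac2s\Big)^{n/2-1}J_{n/2-1+j}(s)=\frac{\sqrt{d_j}\,s^j\,\Omega_{n+2j}(s)}{n(n+2)\cdots(n+2j-2)} .$$

The target $e^{-t_1^2/2}$ is constant in $v$, so (8) is $O(S(X))$. We need three facts about $a$.

- We have $|a|\le1$, because $|a|$ is the norm of a projection of a plane wave.
- The second formula gives $a(s\sqrt n)\to s^je^{-s^2/2}/\sqrt{j!}$ locally uniformly. So $a(t_1\|x\|)$ exceeds a positive constant on regular vectors.
- We have $a\ge-e^{-\Omega(n)}$. Indeed, $J_\nu>0$ on $(0,\nu]$, so $a\ge0$ on $[0,n/2]$. Beyond that point, $|J_\nu|\le1$ and Stirling's formula give $|a|\le n^{O(1)}(2/e)^{n/2}$.

Since $|G_j|\le1$, replacing $a$ by its positive part changes (8) by $e^{-\Omega(n)}$. Finally, Laplace's formula states that $G_j(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{n-2}$. From $\mathbb E\zeta^{2r}=O(n^{-r})$ and Young's inequality, we get $G_j(u)\ge u^j/2-O(n^{-j/2})$ on $[-1,1]$. Substituting this into (8) proves the claim. $\square$

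**Lemma 6 (Hiding a large logit).** *Fix integers $K,N\ge1$ and put $L=\log^2C$. There is a random vector $V\in\mathbb R^C$ with $\|V\|_\infty\le L/4$ and the following property. If $J$ is independent of $V$ and uniform on $[C]$, then $K$ independent copies of $Le_J+V$ have $S^{\rm pd}+S^{\rm flat}=o(C^{-N})$.*

*Proof.* Let $\psi(u)=C^{-1}\sum_c(e^{Lu_c}-1)$, so that $1+\psi$ is the moment generating function of $Le_J$. Let $q(u)=\sum_{|\alpha|\le N}q_\alpha u^\alpha$ be the degree-$N$ Taylor polynomial of $1/(1+\psi)$.

Suppose that $\alpha$ has $s\ge1$ nonzero entries and $|\alpha|\le N$. Its coefficient in $\psi^r$ vanishes unless $s\le r\le N$, and is then $O(L^NC^{-r})$. Hence $q_\alpha=O(L^NC^{-s})$. There are $O(C^s)$ such indices. The polynomial $f=\sum_\alpha q_\alpha\mathrm{He}_\alpha$, built from the probabilists' Hermite polynomials, therefore satisfies

$$\|f-1\|_{L^2(\gamma)}^2=\sum_{\alpha\ne0}\alpha!\,q_\alpha^2=O(L^{2N}/C),\qquad\gamma=\mathcal N(0,I_C).$$

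Gaussian hypercontractivity gives $\|f-1\|_m\le(m-1)^{N/2}\|f-1\|_2$ for all $m\ge2$. Markov's inequality with arbitrarily large fixed $m$ then gives $\gamma(f<0)=C^{-\omega(1)}$. Also $\gamma(\|x\|_\infty>L/4)=C^{-\omega(1)}$.

Let the law of $V$ be the normalized restriction of $f\gamma$ to $\{f\ge0,\ \|x\|_\infty\le L/4\}$. By Cauchy–Schwarz, it is within $C^{-\omega(1)}$ of the signed measure $f\gamma$ in total variation. The Fourier transform of $\mathrm{He}_\alpha\gamma$ is $(\mathrm iu)^\alpha e^{-\|u\|^2/2}$. So, uniformly in $t$ and $v$,

$$\varphi_{Le_J+V}(tv)=\big(1+\psi(\mathrm itv)\big)\,q(\mathrm itv)\,e^{-t^2\|v\|^2/2}+C^{-\omega(1)} .$$

Suppose $\|v\|_\infty\le\log C/\sqrt C$, and put $r_C=\sqrt C/(4\log^3C)$. For complex $|\zeta|\le r_C$ we have $|\psi(\zeta v)|\le e^{1/4}-1<\frac12$. Cauchy's estimate thus bounds $|q(\mathrm itv)-1/(1+\psi(\mathrm itv))|$ by $4(|t|/r_C)^{N+1}$ when $|t|\le r_C/2$. Since $|1+\psi(\mathrm itv)|\le1$,

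$$\big|\varphi_{Le_J+V}(tv)-e^{-t^2\|v\|^2/2}\big|\le2(2|t|/r_C)^{N+1}+C^{-\omega(1)} .$$

For $|t|>r_C/2$ this holds trivially. For $K$ independent blocks, the error is at most $K$ times as large. A uniform direction in dimension $C$ or $KC$ violates the condition on $\|v\|_\infty$ with probability $C^{-\omega(1)}$. Squaring and integrating gives $O(r_C^{-2N-2})=o(C^{-N})$. $\square$

### A.5 Second main result: the price

**Theorem 7 (Price).** *Fix $K$, $T$ and $|\mathcal A|$, and let $S$ be either regularizer.*

*(a) For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $C$, every model in every world with $D_T\le1-\delta$ has $S\ge cC^{-KT}$.*

*(b) Every clocked world has models with $D_T=C^{-\omega(1)}$ and $S=O(C^{-KT})$.*

*(c) If a sequence of models has $D_T\to0$ and $S=O(C^{-\alpha})$ for some $\alpha>0$, then $I(o_{1:T};z_{1:T})\ge(\alpha-o(1))\log C$.*

*Proof.* Put $N=KT$. For (a) and (c), consider a sequence of models with $S\to0$. In the flattened case, take $X=\ell_{T+1}$ and $n=KC$. In the per-distribution case, let $X$ be a block whose error in (1) is at most the average, and take $n=C$. In both cases $S(X)\le KS$ and $\mathbb E\|\Pi X-\hat\eta\|^2\le nD_T$, where $\hat\eta$ now denotes the corresponding part of the prediction.

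The vector $X-\Pi X$ lies in a subspace of dimension at most $K$. For a fixed $\varepsilon>0$, choose an $\varepsilon\sqrt n$-net with $O(1)$ points for the ball of radius $2\sqrt n$ in that subspace. Let $\hat\mu$ be the net point nearest to $X-\Pi X$, and set $Y=\hat\eta+\hat\mu$. Then $Y$ takes $M=O(C^N)$ values, and for regular $X$,

$$\|X-Y\|^2\le\|\Pi X-\hat\eta\|^2+\varepsilon^2n. \tag{9}$$

(a) Suppose that $D_T\le1-\delta$ and $S=o(C^{-N})$ along a sequence. Markov's inequality gives $\|\Pi X-\hat\eta\|^2\le(1-\delta/2)n$ with probability at least $\delta/2$. Take $\varepsilon^2=\delta/8$. By (9) and Lemma 5(i), the event

$$E=\{X\text{ regular},\ \|X-Y\|^2\le(1-\delta/4)\|X\|^2\}$$

eventually has probability at least $\delta/4$. On $E$ we have $Y\ne0$ and $\langle\theta,Y/\|Y\|\rangle^2\ge\delta/4$.

Keep only the pairs that lie in $E$ and have equal values of $Y$. The expectation in Lemma 5(ii) is then at least

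$$\sum_y\big\|\mathbb E[\theta^{\otimes j}\mathbf 1_{E\cap\{Y=y\}}]\big\|^2\ge(\delta/4)^j\sum_y\mathbb P(E,Y=y)^2\ge\frac{(\delta/4)^{j+2}}M .$$

The first inequality pairs each tensor with $(y/\|y\|)^{\otimes j}$, and the second is Cauchy–Schwarz. For $j=2N+2$, Lemma 5(ii) bounds the same expectation by $o(C^{-N})$. This is a contradiction.

(b) For each array $s=(s_1,\dots,s_T)\in([C]^K)^T$, define $x(s)^{(k)}=Le_{s_1^{(k)}}+V_{s,k}$, where the $V_{s,k}$ are independent copies of the vector in Lemma 6. Let $P$ be the empirical law of these $C^N$ independent vectors. Its mean is the product law of Lemma 6, and its characteristic function has variance at most $C^{-N}$ at every point. The expected regularizer is therefore at most $(\rho(\mathbb R)+o(1))C^{-N}$. Fix a realization that meets this bound.

Let $\sigma$ be the cyclic left shift of $s$. Take $s$ uniform and set $X_h=x(\sigma^hs)$, which has law $P$ for every $h$. In each block, the selected logit exceeds the others by at least $L/2$. So the codes sampled from $X_{h+1:h+T}$ spell out $\sigma^{h+1}s$, except with probability at most $NCe^{-L/2}$. When they do, $X_{h+T+1}=X_{h+1}=x(z_{1:T})$.

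Predict the blockwise softmax of $x(z_{1:T})$, and apply Lemma 3. All log-probabilities are $O(L)$ in absolute value, so

$$D_T=O(L^2)\big(NCe^{-L/2}+\varepsilon+T/H\big).$$

Taking $\varepsilon=2^{-C}$ and $H=2^C$ proves (b).

(c) Take $\varepsilon=1/8$ in (9), and let $F=\{(x,y):x\text{ regular},\ \|x-y\|\le\|x\|/4\}$. By Lemma 5(i), $\mathbb P((X,Y)\in F)\to1$. Call $y$ *good* if $\mathbb P((X,y)\in F\mid Y=y)\ge\frac12$, and let $F_0$ be the part of $F$ with good $y$. By Markov's inequality, $P_0:=\mathbb P((X,Y)\in F_0)\to1$.

Let $X'$ be an independent copy of $X$. If $(X,Y)$ and $(X',Y)$ both lie in $F$, then both vectors are within angle $\pi/6$ of $Y$, so $\langle\theta,\theta'\rangle\ge\frac12$. Lemma 5(ii), with $j\ge2\alpha$, gives

$$Q_0:=\mathbb P\big((X',Y)\in F_0\big)\le2\,\mathbb P\big((X',Y)\in F,\ (X,Y)\in F\big)=O(C^{-\alpha}).$$

Data processing through the indicator of $F_0$ yields

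$$I(X;Y)\ge P_0\log(1/Q_0)-\log2\ge(\alpha-o(1))\log C .$$

Finally, $Y$ is a function of $z_{1:T}$ and of $(a_{1:T},\hat\mu)$, and the latter takes $O(1)$ values. Hence $I(X;Y)\le I(o_{1:T};z_{1:T})+O(1)$. $\square$

**Corollary 8 (What the objective prefers).** *Fix $K$, $T$, a clocked world and $b\ge1$, and let $C^{-b}\le\lambda\le b$. For either regularizer, $\inf\mathcal J=\Theta(\lambda C^{-K})$. Every sequence of models with $\mathcal J=O(\lambda C^{-K})$ satisfies $I(o_1;z_1)=(1-o(1))K\log C$.*

*Proof.* Apply Theorem 7 with context length one. By (a), either $D_1>\frac12$, in which case $\mathcal J>1/(2T)$, or $S\ge cC^{-K}$. This proves the lower bound. The model of (b), predicting from the latest code at every position, proves the upper bound. If $\mathcal J=O(\lambda C^{-K})$, then $D_1\to0$ and $S=O(C^{-K})$, so (c) applies with $\alpha=K$. The reverse inequality is $H(z_1)\le K\log C$. $\square$

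The range of $\lambda$ covers both summed and averaged versions of the dynamics loss. Since $I(o_1;z_1)\le\sum_kI(o_1;z_1^{(k)})$, every block of a near-minimizer has normalized mutual information tending to one. On target, Lemma 1 bounds that quantity by $1/(2\log C)$.

### A.6 Complements

**Proposition 9 (An explicit code).** *Let $(K,C)=(16,96)$, and let $\rho$ be the standard Gaussian measure. Every clocked world has a model with $S^{\rm flat}<0.0026$, $S^{\rm pd}<0.0052$ and $D_t<2\cdot10^{-14}$ for all $t$.*

*Proof.* Take $J$ uniform on $[C]$. Let every block of a constant sequence equal $\frac C{\sqrt{C-1}}(e_J-\mathbf 1/C)$. Each code differs from $J$ with probability at most $95e^{-96/\sqrt{95}}<0.0051$. A plurality vote among the latest 16 codes therefore fails with probability at most $\binom{16}8(0.0051)^8<6\cdot10^{-15}$. A wrong prediction has normalized loss $2C^2/(C-1)^2<2.1$. Lemma 3, with context length one, adds an arbitrarily small error.

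Now let $n\in\{C,KC\}$ and $f_n(a)=\mathbb Ee^{-anv_1^2}$. The tested vectors have squared norm $n$, and distinct ones are at squared distance $2nC/(C-1)$. Gaussian integration gives

$$S=\frac1C+\Big(1-\frac1C\Big)f_n\Big(\frac C{C-1}\Big)-\sqrt2\,f_n\Big(\frac14\Big)+\frac1{\sqrt3}.$$

We have $\mathbb Ef_n(a\chi_n^2/n)=(1+2a)^{-1/2}$ and $0\le f_n''\le3$. Taylor's theorem then gives $0\le(1+2a)^{-1/2}-f_n(a)\le3a^2/n$. Hence

$$S\le\frac1{96}+\frac{95}{96}\Big(3+\frac2{95}\Big)^{-1/2}-\frac1{\sqrt3}+\frac{3\sqrt2}{16n}<0.00241+\frac{0.266}n .$$

Setting $n=1536$ and $n=96$ gives the two bounds. $\square$
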